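# SHARPNESS OF THE RECURRENCE TIME BOUND FOR THE MARKOV INCREMENTAL SUBGRADIENT METHOD ON PROBLEMS WITH UNBOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johansson, Rabi, and Johansson bounded the almost sure lower limit of the error of their fixed-stepsize method by $\alpha C^2K/2$, where $K$ is the largest second moment of a recurrence time. Their theorem allows unbounded level sets, and we ask how far $K$ can be lowered in that generality. We show that, for every chain, $K$ cannot be replaced by anything smaller than a cycle variance $V$. For their Metropolis chain on two cliques joined by an edge, $V=(1-O(1/N))K$, so the bound is asymptotically exact there. On a countable network with $K=\infty$, the objective values can tend to infinity for every stepsize. Conversely, for symmetric chains on $N$ nodes, $K$ can be replaced by $V$ plus a term that depends only on the graph. If every node also has a self-loop, the best constant is of order $V+N$ in each fixed dimension $n\ge3$.

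**Key words.** convex programming, incremental subgradient method, Markov chain, recurrence time, lower bound

**AMS subject classifications.** 65K05, 90C25, 60J10

## 1. Introduction

Let the $N$ nodes of a network cooperate on the problem

$$\text{minimize}\quad f(x)=\sum_{j=1}^N f_j(x)\qquad\text{subject to}\quad x\in\mathcal X\subseteq\mathbb R^n, \tag{1.1}$$

where node $j$ holds the convex function $f_j$. The *Markov incremental subgradient method* (MISM) of Johansson, Rabi, and Johansson [6] moves one estimate along a Markov chain $w_0,w_1,\dots$ on the nodes:

$$x_{l+1}=\mathcal P_{\mathcal X}\{x_l-\alpha g_{w_l}(x_l)\}. \tag{1.2}$$

Here $\mathcal P_{\mathcal X}$ is Euclidean projection, and $g_j(x)$ is a subgradient of $f_j$ of norm at most $C$. Generalizing a result of Nedić and Bertsekas [8], Theorem 1 of [6] states that, with probability 1,

$$\liminf_{l\to\infty}f(x_l)\le f^*+\frac{\alpha C^2K}{2}, \tag{1.3}$$

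where $f^*$ is the optimal value and $K$ is the largest second moment of the recurrence time of a node. Neither $\mathcal X$ nor the level sets of $f$ need be bounded.

Later analyses replace recurrence times by other quantities. Ram, Nedić, and Veeravalli [11] and Duchi et al. [3] use mixing estimates, and Biyikoglu and Srikant [1] use Poisson's equation. Their error bounds assume a bounded feasible set. The lower bound of [3] is a worst case over all processes with a given mixing time, up to numerical factors. Even [4] proves hitting time lower bounds for smooth problems. Hu, Doshi, and Eun [5] rank chains by asymptotic variance, for smooth problems with a unique minimizer. None of these results identifies the best constant in (1.3) for a given chain.

We study that constant. The relevant quantity is the largest variance $V$ of the sum, over one recurrence cycle, of node vectors that have norm at most one and add up to zero. Our results are as follows.

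- For every chain, (1.3) fails for some problem with unbounded level sets if $K$ is replaced by a number below $V$. On a dumbbell network this makes (1.3) exact up to a factor $1-O(1/N)$, already for $n=3$.
- For positive recurrent chains on countable networks, a finite second moment of the recurrence time is necessary and sufficient for any bound of the form (1.3).
- For symmetric chains, $K$ can be replaced by $V+2N+3ND$, where $D$ is a routing length of the graph. On rings and square tori of odd side, this gives the best constant to leading order.
- For symmetric chains with a self-loop at every node, the best constant in dimension $n\ge3$ lies between $(V+N)/8$ and $O(n(V+N))$.

The lower bound uses the outward drift created by normal reflection in a widening domain, an effect studied by Pinsky [10] and by Menshikov, Mijatović, and Wade [7]. We couple this drift to a convex objective that it keeps away from its minimum forever.

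Section 2 fixes the setting, Section 3 proves the bounds, Section 4 compares them with (1.3), and Section 5 lists what remains open.

## 2. Algorithm

ASSUMPTION 1. *i) The set $\mathcal X$ is non-empty, closed, and convex, the $f_j:\mathbb R^n\to\mathbb R$ are convex, and $f^*>-\infty$. ii) Each $g_j$ is a fixed selection of subgradients, with $\|g_j(x)\|\le C$ on $\mathcal X$. iii) The chain has $N\ge2$ states, an irreducible transition matrix $P$, and a uniform stationary distribution.*

Each $f_j$ is then $C$-Lipschitz on $\mathcal X$, each step has length at most $\alpha C$, and for $y\in\mathcal X$,

$$\|x_{l+1}-y\|^2\le\|x_l-y\|^2-2\alpha\big(f_{w_l}(x_l)-f_{w_l}(y)\big)+\alpha^2C^2. \tag{2.1}$$

Given $P$, let $K_n^*$ be the smallest number that can replace $K$ in (1.3) for all problems in $\mathbb R^n$, all stepsizes, and all starting states. Put $K^*=\sup_nK_n^*$.

Fix a node $i$. A *cycle* runs from one visit to $i$ up to, but not including, the next. The cycles are independent and identically distributed. We write $R$ for the length of a cycle and $\nu_j$ for its expected number of visits to $j$. Under Assumption 1, $\nu_j=1$.

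*Remark:* Lemma 2, Theorem 1, and Corollary 2 also cover an irreducible positive recurrent chain on a countable set, with stationary distribution $\pi$. There $\nu_j=\pi_j/\pi_i$, and the objective is $f=\sum_j\nu_jf_j$, assumed absolutely convergent.

### 2.1. The Cycle Variance

Call a family $b=(b_j)$ of vectors in $\mathbb R^d$ *balanced* if $\sum_j\nu_jb_j=0$. If $b$ is also bounded, its sum over a cycle,

$$\xi=\sum_{t=0}^{R-1}b_{w_t},$$

has mean zero. Define

$$V=\sup\big\{\mathbb E\|\xi\|^2:\ d\ge1,\ b\text{ balanced},\ \|b_j\|\le1\text{ for all }j\big\},$$

and let $V_1$ be the same supremum with $d=1$. Since $\|\xi\|\le R$, we have $V\le K$.

Let $\Pi$ be the matrix with all entries $1/N$, and let $\Gamma=(I-P+\Pi)^{-1}$. We write $\langle a,b\rangle=\sum_ja_j^Tb_j$ and let matrices act on the node index. The following identity is classical (cf. [2]). It shows that $V$ does not depend on $i$ and is the value of a semidefinite program.

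LEMMA 1. *Under Assumption 1, $\mathbb E\|\xi\|^2=\langle b,(2\Gamma-I)b\rangle$ for every balanced $b$.*

*Proof.* The family $h=\Gamma b$ satisfies $h-Ph=b$. Since $w_R=w_0$,

$$\xi=\sum_{t<R}\big(h_{w_{t+1}}-(Ph)_{w_t}\big),$$

which is a stopped martingale. Summing its conditional variances, and using $\nu_j=1$ and that $P$ is doubly stochastic, gives $\mathbb E\|\xi\|^2=\langle h,h\rangle-\langle Ph,Ph\rangle$. Substitute $Ph=h-b$. □

## 3. Error Analysis

### 3.1. Technical Preliminaries

The first lemma is Lemma 4 of [6] and its consequence (1.3). We repeat the argument to cover countable networks.

LEMMA 2. *Suppose $\mathbb ER^2<\infty$. If a cycle takes the iterate from $x$ to $x'$, then for $y\in\mathcal X$,*

$$\mathbb E\|x'-y\|^2\le\|x-y\|^2-2\alpha(f(x)-f(y))+\alpha^2C^2\,\mathbb ER^2.$$

*Moreover, $\liminf_lf(x_l)\le f^*+\alpha C^2\,\mathbb ER^2/2$ almost surely.*

*Proof.* At step $t$ of the cycle, $f_{w_t}(x_t)\ge f_{w_t}(x)-\alpha C^2t$. Sum (2.1) over the cycle and take expectations.

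For the second claim, choose $y$ nearly optimal. While $f(x)$ exceeds $f(y)+\alpha C^2\mathbb ER^2/2$ by a fixed margin, the non-negative quantity $\|x-y\|^2$ drops by a fixed amount per cycle in conditional expectation. By supermartingale convergence, this almost surely cannot go on forever. □

The second lemma measures the effort needed to confine a random walk to a ball.

LEMMA 3. *Let $\zeta_0,\zeta_1,\dots$ be independent, identically distributed, mean-zero vectors, and let $0<\omega'<\omega=\mathbb E\|\zeta_0\|^2\le\infty$. There is $c>0$ with the following property for all large $Q$ and all $m\ge Q^2/c$. Suppose $\zeta_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$, and $q_k$ is $\mathcal F_k$-measurable with $\|q_k\|\le Q$. Then*

$$\mathbb P\Big\{\sum_{k<m}\|q_{k+1}-q_k-\zeta_k\|<\frac{\omega'm}{2Q}\Big\}\le e^{-cm/Q^2}.$$

*Proof.* Choose $\omega''\in(\omega',\omega)$ and define $\kappa$ by $(1-3\kappa)\omega''=\omega'$. We find $A>0$ such that, for large $Q$, a block of $h=\lceil AQ^2\rceil$ steps satisfies

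$$U:=\sum_{k<h}\|q_{k+1}-q_k-\zeta_k\|\ge\frac{\omega''h}{2Q} \tag{3.1}$$

with conditional probability at least $1-\kappa$, given the past.

Suppose first that $\omega<\infty$. Summing

$$\|q_k+\zeta_k\|^2-\|q_{k+1}\|^2\le(2Q+\|\zeta_k\|)\,\|q_{k+1}-q_k-\zeta_k\|$$

over the block gives

$$\sum_{k<h}\|\zeta_k\|^2+2\sum_{k<h}q_k^T\zeta_k-Q^2\le\Big(2Q+\max_{k<h}\|\zeta_k\|\Big)U.$$

We have $Q^2/h\le1/A$, and $h^{-1}\sum q_k^T\zeta_k$ has second moment at most $\omega/A$. For fixed $A$ and $Q\to\infty$, we also have $h^{-1}\sum\|\zeta_k\|^2\to\omega$ and $\max\|\zeta_k\|/Q\to0$ in probability. A large $A$ therefore gives (3.1).

Suppose next that $\omega=\infty$, and take $A=2/\omega''$. Some coordinate of $\zeta_0$ has infinite variance. Let $\phi$ be its characteristic function, and let $S$ be the sum of this coordinate over the block. Fatou's lemma, applied to the symmetrized coordinate, gives $(1-|\phi(t)|^2)/t^2\to\infty$ as $t\to0$. Hence, with $G$ standard normal,

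$$\mathbb E\,e^{-S^2/(2h)}=\mathbb E\,\phi(G/\sqrt h)^h\to0.$$

It follows that $\mathbb P\{|S|\le4Q\}\to0$. Since $U\ge|S|-2Q$, we obtain (3.1).

Finally, if $m\ge h/\kappa$, the $\lfloor m/h\rfloor$ complete blocks cover at least $(1-\kappa)m$ steps. By the Azuma–Hoeffding inequality, at least a fraction $1-2\kappa$ of them satisfy (3.1), except with probability $\exp(-2\kappa^2\lfloor m/h\rfloor)$. □

### 3.2. Proof of the Lower Bound

THEOREM 1. *Let $b$ be a bounded balanced family in $\mathbb R^d$ with $b_i\ne0$, and put $v=\mathbb E\|\xi\|^2\in[0,\infty]$. For each integer $r\ge3$ there is a problem in $\mathbb R^{d+2}$, with $C=\sup_j\|b_j\|+2/r$ and a non-empty optimal set, with the following property. For every $\alpha>0$ and every starting state, almost surely*

$$\liminf_{l\to\infty}f(x_l)\ge f^*+\Big(1-\frac1r\Big)^2\frac{\alpha v}{2}.$$

*Proof.* We may assume $v>0$. Put $\theta=1-1/r$, write $x=(q,p,z)$ with $q\in\mathbb R^d$, and define

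$$\mathcal X=\{p\ge\|q\|^{1/\theta},\ z\ge1\},\qquad \psi(p,z)=\max_{0\le s\le1/r}\Big(sp-\frac{s^rz}{r}\Big),$$

$$f_i(x)=b_i^Tq+\psi(p,z),\qquad f_j(x)=b_j^Tq\quad(j\ne i).$$

Since $b$ is balanced, $f=\psi$. Thus $f^*=0$, attained on the ray $p=0$, $q=0$. On $\mathcal X$ the maximizer is unique and equals

$$s(p,z)=\min\{1/r,\ (p/z)^{1/(r-1)}\}.$$

So $\nabla\psi=(s,-s^r/r)$, which has norm at most $2/r$.

The idea is that confining $q$ pushes $p$ outward, and $\psi$ pulls it back. The two effects balance at $\psi=\theta^2\alpha v/2$. Meanwhile $z$ grows without bound, which makes the fluctuations around this balance disappear.

*Step 1: the dynamics over a cycle.* The coordinate $z$ never decreases, so projection affects only $(q,p)$. It maps $(\tilde q,\tilde p)$ to a point $(q',p')$ along the normal of the surface $p=\|q\|^{1/\theta}$. Therefore

$$p'\ge\tilde p,\qquad\|q'-\tilde q\|\le(p'-\tilde p)\,(p')^{1/r}/\theta. \tag{3.2}$$

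Let $(q_k,p_k,z_k)$ be the iterate at the start of cycle $k$, let $s_k=s(p_k,z_k)$, and let $\xi_k$ be the cycle sum. Only node $i$ lowers $p$ or changes $z$. So $p$ stays in $[p_k-\alpha s_k,\,p_{k+1}]$ after the first update of the cycle. If $u_k\ge0$ is the total increase of $p$ caused by projections, then

$$p_{k+1}=p_k-\alpha s_k+u_k,\qquad z_{k+1}=z_k+\alpha s_k^r/r, \tag{3.3}$$

$$\|q_{k+1}-q_k+\alpha\xi_k\|\le u_k\,p_{k+1}^{1/r}/\theta. \tag{3.4}$$

*Step 2: growth of $z$.* If $p_k$ and $p_{k+1}$ are both less than $c_0$, then (3.2), applied to the update at $i$, gives

$$\alpha\|b_i\|\le2c_0^\theta+(c_0+\alpha)c_0^{1/r}/\theta.$$

This is false for a small enough $c_0>0$. Hence $\max(p_k,p_{k+1})\ge c_0$ for every $k$.

Since $z\ge1$ and $r/(r-1)\le2$, (3.3) yields $z_{k+2}-z_k\ge c_1z_{k+2}^{-2}$ for some $c_1>0$. Thus $z_{k+2}^3-z_k^3\ge c_1$, and for some $c_2>0$,

$$c_2k^{1/3}\le z_k\le z_0+\alpha k. \tag{3.5}$$

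*Step 3: the outward push.* Fix $v'\in(0,v)$ and $\eta\in(0,1)$. For an integer $L\ge1$, put $m=\lceil\eta L^2\rceil$. Call the pair $(k,L)$ *bad* if

$$p_k,\dots,p_{k+m}\le L\qquad\text{and}\qquad\sum_{t=k}^{k+m-1}u_t<\frac{\theta\alpha^2v'm}{2L}.$$

On this event, $q_k,\dots,q_{k+m}$ lie in the ball of radius $Q=L^\theta$. By (3.4), also

$$\sum_{t=k}^{k+m-1}\|q_{t+1}-q_t+\alpha\xi_t\|<\frac{\alpha^2v'm}{2Q}.$$

Apply Lemma 3 with $\zeta_t=-\alpha\xi_t$, replacing $q_t$ by zero whenever it is outside the ball. For large $L$, the pair is bad with probability at most $\exp(-c\eta L^{2/r})$. By the Borel–Cantelli lemma, almost surely only finitely many pairs with $k\le L^{4r}$ are bad. The rest of the proof is deterministic.

*Step 4: a lower bound on $p_k$.* Fix $0<\lambda<\lambda'<\theta\alpha v'/2$. Put $\beta=\alpha\eta(\theta\alpha v'/2-\lambda')$, and fix an integer $M>1/\beta$. For large $k$, take

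$$L=\big\lfloor(\lambda^{r-1}z_k)^{1/r}\big\rfloor.$$

By (3.5) and $r\ge3$, we have $k\le L^{4r}$, and $Mm$ is both $o(k)$ and $o(z_k)$.

For $t\in[k-Mm,k]$, the pair $(t,L)$ is therefore not bad, and $z_t=(1-o(1))z_k$. If in addition $p_t\le L$, then

$$s_t\le(L/z_t)^{1/(r-1)}\le\lambda'/L.$$

By (3.3), any run of $m$ cycles in this range with $p_t\le L$ throughout increases $p$ by at least $\beta L$.

Since $M\beta>1$, some $t\in[k-Mm,k]$ has $p_t>L$. Take the last such $t$. If $t<k$, then $p_{t+1}\ge L-\alpha$. The cycles from $t+1$ to $k$ split into complete runs, which increase $p$, and fewer than $m$ further cycles, which lose at most $\alpha\lambda'm/L$. In either case,

$$p_k\ge(1-\alpha\lambda'\eta-o(1))L.$$

*Step 5: conclusion.* Let $\eta\to0$ along a sequence. Within cycle $k$ we have $p\ge p_k-\alpha$ and $z\le z_k+\alpha$, and both $p_k$ and $z_k$ tend to infinity. So, along the full sequence of iterates,

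$$\liminf\ p/(\lambda^{r-1}z)^{1/r}\ge1.$$

Choosing $s=\lambda/(\lambda^{r-1}z)^{1/r}$ in the definition of $\psi$ gives $\liminf_lf(x_l)\ge\lambda(1-1/r)=\theta\lambda$. Finally, let $\lambda$ and $v'$ increase along sequences so that $\lambda\to\theta\alpha v/2$. □

COROLLARY 1. *Under Assumption 1, $K^*\ge V$, and $K_n^*\ge V_1$ for $n\ge3$.*

*Proof.* Choose $i$ with $b_i\ne0$, which Lemma 1 permits, and let $r\to\infty$. Extra coordinates can be fixed at zero. □

COROLLARY 2. *Consider an irreducible positive recurrent chain on a countable set.*

*a) If $\mathbb ER^2<\infty$, then (1.3) holds with $K=\mathbb ER^2$.*

*b) If $\mathbb ER^2=\infty$, there is a problem in $\mathbb R^3$, with bounded subgradients and a non-empty optimal set, on which $f(x_l)\to+\infty$ almost surely, for every stepsize and every starting state.*

*Proof.* Part a) is Lemma 2. For b), take $b_i=1-\pi_i$ and $b_j=-\pi_i$ for $j\ne i$. Then $\xi=1-\pi_iR$ has infinite variance, and Theorem 1 applies. □

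*Remark:* Theorem 1 also limits the stopping time bound in [6, Theorem 1b]. For any level below the lower limit, the probability of staying above it from time $l$ on tends to 1 as $l\to\infty$. By the Markov property, there are starting states from which that level is never reached, with probability arbitrarily close to 1.

### 3.3. Preliminaries for Symmetric Chains

We now impose Assumption 1 and take $P$ symmetric, as it is for the Metropolis chain of [6]. Rescaling $x$ and $f$, we may take $\alpha=C=1$. A *walk* is a sequence of nodes whose transitions all have positive probability. Together with a starting point, it determines the iterates.

The plan is to show that good points lie within a bounded distance of the iterates infinitely often, and that some walk of bounded length then leads to a good iterate.

LEMMA 4. *For each $\varepsilon>0$ there is $\rho$ such that, almost surely, infinitely many iterates lie within distance $\rho$ of a point $y\in\mathcal X$ with $f(y)\le f^*+V/2+N+\varepsilon$.*

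*Proof.* Fix $x^\circ\in\mathcal X$ with $f(x^\circ)\le f^*+\varepsilon/3$. Let $\rho=mK$, with $m$ chosen below. Suppose a cycle starts at a point $x$ for which there is no such $y$. We show that either one cycle or $m$ cycles decrease $\mathbb E\|\cdot-x^\circ\|^2$ by a fixed amount. The supermartingale argument of Lemma 2 then finishes the proof.

If $f(x)\ge f(x^\circ)+K$, one cycle suffices by Lemma 2.

Otherwise run $m$ cycles. Let $T$ be their total length, index time so that $x_0=x$, and put $\Delta=\mathbb E[x_T-x]/m$. Applying Lemma 2 with $y=x$ to each cycle gives $\mathbb E\|x_T-x\|^2\le m(3K+\varepsilon)$. Hence $\|\Delta\|=O(m^{-1/2})$, uniformly in $x$.

Define

$$\mu_j=\frac1m\,\mathbb E\sum_{t<T,\ w_t=j}x_t,\qquad d_j=\frac1m\,\mathbb E\sum_{t<T,\ w_t=j}(x_{t+1}-x_t).$$

Each node is visited $m$ times in expectation. So $\mu_j\in\mathcal X$, $\|d_j\|\le1$, and $\|\mu_j-x\|\le\mathbb ET^2/m\le\rho$. Also $\sum_jd_j=\Delta$. By (2.1) and Jensen's inequality,

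$$\mathbb E\|x_T-x^\circ\|^2\le\|x-x^\circ\|^2-2m\Big(\sum_jf_j(\mu_j)-f(x^\circ)\Big)+mN. \tag{3.6}$$

The iterate $x_{t+1}$ is determined before $w_{t+1}$ is drawn, and $w_T=w_0=i$. Consequently

$$\sum_kP_{kj}(\mu_k+d_k)=\mu_j+\mathbf 1_{\{j=i\}}\Delta.$$

Use the symmetry of $P$ and multiply by $\Gamma$. With the balanced family $d^\circ_j=d_j-\Delta/N$, this gives

$$\mu-\Pi\mu=(\Gamma-I)d^\circ+O(\|\Delta\|),$$

where the implied constant depends only on $P$.

Let $y$ minimize $\sum_j\|\mu_j-y\|$. It lies in the convex hull of the $\mu_j$, hence in $\mathcal X$ and within $\rho$ of $x$. The optimality condition provides a *balanced* family $a$ with $\|a_j\|\le1$ and $a_j^T(\mu_j-y)=\|\mu_j-y\|$.

The matrix $2\Gamma-I$ is positive semidefinite, since its eigenvalues are $1$ and the numbers $(1+\lambda)/(1-\lambda)$ for the eigenvalues $\lambda\neq1$ of $P$. The Cauchy–Schwarz inequality and Lemma 1 now give

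$$\sum_j\|\mu_j-y\|=\tfrac12\langle a,(2\Gamma-I)d^\circ\rangle-\tfrac12\langle a,d^\circ\rangle+O(\|\Delta\|)\le\frac{V+N}{2}+O(\|\Delta\|).$$

Choose $m$ so that the last term is at most $\varepsilon/3$. By assumption $f(y)>f^*+V/2+N+\varepsilon$, so the Lipschitz property yields

$$\sum_jf_j(\mu_j)-f(x^\circ)\ge\frac N2+\frac\varepsilon3.$$

Thus (3.6) gives a decrease of at least $2m\varepsilon/3$. □

Define the *routing length* $D\le\infty$ as the least number for which there is a random walk segment $(v_0,\dots,v_k)$, with $k\le D$, that has two properties:

- its endpoints are independent and identically distributed;
- the expected number of $t<k$ with $v_t=j$ is positive and the same for all nodes $j$.

This number depends only on which entries of $P$ are positive. Three cases are useful.

- A Hamiltonian cycle gives $D\le N$.
- On a vertex-transitive graph, $D$ is at most the diameter. Take a uniformly random shortest path between two independent uniform nodes.
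- If $P_{jj}>0$ for all $j$, then $D\le4N$. Take round trips along shortest paths from a fixed root to each node. Together they visit node $j$ some $a_j\le2N$ times. Add $2N-a_j$ waiting steps to the trip to $j$, and choose a trip uniformly.

The next lemma combines random intermediate targets, as in Valiant and Brebner [12], with comparison against a delayed iterate, as in [3, 11].

LEMMA 5. *Suppose $D<\infty$. For all $\rho,\varepsilon>0$ there is $T$ with the following property. Whenever $y\in\mathcal X$ and $\|x_0-y\|\le\rho$, some walk from $w_0$ of length at most $T$ produces an iterate with $f\le f(y)+3ND/2+\varepsilon$.*

*Proof.* Draw independent nodes $u_0,u_1,\dots$ from the endpoint distribution. Go to $u_0$ in fewer than $N$ steps. Then join $u_{t-1}$ to $u_t$ by a segment drawn from the conditional distribution given these endpoints.

Let $k_t$ be the length of segment $t$ and $y_t$ the iterate at its start. Let $\kappa$ be the expected number of visits per node, so that $\mathbb Ek_t=\kappa N$.

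For $t\ge2$, segment $t$ is independent of $y_{t-1}$. The iterate at its step $s$ is within $D+s$ of $y_{t-1}$. Summing (2.1) over the segment gives

$$\mathbb E\|y_{t+1}-y\|^2\le\mathbb E\|y_t-y\|^2-2\kappa\big(\mathbb Ef(y_{t-1})-f(y)\big)+\mathbb E[2Dk_t+k_t^2].$$

The last term is at most $3D\kappa N$, and $\|y_2-y\|\le\rho+N+D$. Sum over sufficiently many $t$, and pick an index and a realization that do at least as well as the average. □

In fixed dimension the routing length can be eliminated. Put $\sigma=(V+N)/N\ge1$, and let a bar denote an average over the nodes. In the next two lemmas, the constants in $O(\cdot)$ are absolute.

LEMMA 6. *Let $\ell_j\ge0$, and let $A$ be a set of at least $N/50$ nodes. Let $\varphi_j$ be the minimum of $(k^2+\sum_{t<k}\ell_{v_t})^{1/2}$ over walks $(v_0,\dots,v_k)$ from $A$ to $j$. Then $\bar\varphi=O(\sigma+\sqrt{\sigma\bar\ell})$.*

*Proof.* Put $c_j=2\varphi_j+1+\ell_j$. If $P_{jk}>0$, extending an optimal walk by one step gives $\varphi_k^2\le\varphi_j^2+c_j$. By symmetry,

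$$(\varphi_j-\varphi_k)^2\le|\varphi_j^2-\varphi_k^2|\le c_j+c_k.$$

Hence $\langle\varphi,(I-P)\varphi\rangle\le N\bar c$.

The family $b_j=|A|/N-\mathbf 1_{\{j\in A\}}$ is balanced, so $\langle b,\Gamma b\rangle\le N\sigma/2$ by Lemma 1. Since $\varphi$ vanishes on $A$,

$$(|A|\bar\varphi)^2=\langle b,\varphi\rangle^2\le\langle b,\Gamma b\rangle\,\langle\varphi,(I-P)\varphi\rangle\le\tfrac12N^2\sigma\,(2\bar\varphi+1+\bar\ell).$$

Solve this quadratic inequality for $\bar\varphi$. □

LEMMA 7. *Suppose $P_{jj}>0$ for all $j$. Whenever $y^\circ\in\mathcal X$ and $\|x_0-y^\circ\|\le\rho$, some walk from $w_0$ of length at most $T=(\rho+N)^2+N$ produces an iterate with $f\le f(y^\circ)+O(nN\sigma)$.*

*Proof.* For $y\in\mathbb R^n$, give a walk from $w_0$ that has length $t$ and produces $x$ the cost

$$J_y=\tfrac12\|x-y^\circ\|^2+\tfrac12\|x-y\|^2+t.$$

Let $U_y(j)$ be the least cost of a walk ending at $j$. Let $M(y)$ be the $\lceil N/2\rceil$-th smallest of these $N$ numbers.

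Locally in $y$, only finitely many walks compete, so $M$ is continuous. Also $M(y)\ge\|y-y^\circ\|^2/4$, and projecting $y$ onto $\mathcal X$ raises no cost. Therefore $M$ has a global minimizer $y\in\mathcal X$. It satisfies $M(y)\le M(x_0)\le T$.

Put $a_j=f_j(y)-f_j(y^\circ)-1$ and $\ell_j=\max(0,-a_j)$. Suppose a walk that produced $x$ is extended along $(v_0,\dots,v_k)$. By (2.1) and the Lipschitz property, for any $y'$ its cost $J_{y'}$ increases by at most

$$-\sum_{t<k}a_{v_t}+k\big(\|x-y\|+\|x-y'\|+k\big). \tag{3.7}$$

Let $A=\{j:U_y(j)\le M(y)\}$. For $u\in A$, let $x^u$ be produced by an optimal walk to $u$, and put $z_u=\|x^u-y\|$. Let $Z$ be a median of these numbers. The sets $A^+=\{u\in A:z_u\ge Z\}$ and $A^-=\{u\in A:z_u\le Z\}$ each have at least $N/4$ nodes.

*Bounding $Z$.* For $e$ uniform in $\{\pm1\}^n$, the Paley–Zygmund inequality gives $\mathbb P\{e^T(x^u-y)\ge z_u/2\}\ge3/32$. So one vector $e$ satisfies this inequality on a set $A'\subseteq A^+$ of at least $N/50$ nodes.

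Apply Lemma 6 with weights $\ell_j/n$, followed by Markov's inequality. For some positive

$$\Delta=O\big(\sigma+\sqrt{\sigma\bar\ell/n}\big),$$

at least $N/2$ nodes are reached from $A'$ by walks with $k\le\Delta$ and $\sum_{t<k}\ell_{v_t}\le n\Delta^2$.

Take $y'=y+6\Delta e$. The optimal walk to $u\in A'$ has $J_{y'}\le M(y)-3\Delta z_u+18n\Delta^2$. By (3.7), the extension adds at most $2\Delta z_u+8n\Delta^2$. Hence

$$M(y')\le M(y)-\Delta Z+26n\Delta^2.$$

Since $y$ is a minimizer, $Z\le26n\Delta=O(n\sigma+\sqrt{n\sigma\bar\ell})$.

*Bounding the positive $a_j$.* Define $\varphi$ as in Lemma 6, for the set $A^-$ and the weights $\ell_j$. Suppose $a_j>0$, and take a walk attaining $\varphi_j$. It starts at some $u\in A^-$ and has length $k\le\varphi_j$.

Extend the optimal walk to $u$ as follows: go to $j$, wait for $h=\lfloor\varphi_j+Z\rfloor+1$ steps, and return to $u$ the same way. This cannot lower the cost $J_y$, so (3.7) gives

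$$ha_j\le2\varphi_j^2+(2k+h)(2Z+2k+h)\le11h^2.$$

Thus $a_j\le11(\varphi_j+Z+1)$.

By Lemma 6 and the bound on $Z$, every $u\in A^-$ now satisfies

$$\frac{f(x^u)-f(y^\circ)}N\le Z+1+\bar a\le O\big(n\sigma+\sqrt{n\sigma\bar\ell}\big)-\bar\ell\le O(n\sigma).$$

The walk producing $x^u$ has length at most $U_y(u)\le T$. □

### 3.4. Proof of the Upper Bound

THEOREM 2. *Let Assumption 1 hold and let $P$ be symmetric.*

*a) The best constant over all dimensions satisfies*

$$V\le K^*\le V+2N+3ND.$$

*b) If $P_{jj}>0$ for all $j$ and $n\ge3$, then, with an absolute constant $c$,*

$$\frac{V+N}{8}\le K_n^*\le c\,n\,(V+N).$$

*Proof.* We start with the upper bounds. From the times given by Lemma 4, select an infinite sequence of stopping times more than $T$ steps apart. At each of them, Lemma 5 or Lemma 7 provides a walk of length at most $T$ that leads to a good iterate.

The chain follows this walk with conditional probability at least $p_{\min}^T$, where $p_{\min}$ is the smallest positive entry of $P$. By the conditional Borel–Cantelli lemma, it does so infinitely often. Letting $\varepsilon\to0$ gives both upper bounds.

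The lower bound in a) is Corollary 1. For b), we use Nesterov's theorem [9]: if $B$ is positive semidefinite, the maximum of $\langle b,Bb\rangle$ over families with $\|b_j\|\le1$ is at most $\pi/2$ times its maximum over sign vectors.

Apply this to $B=(I-\Pi)(2\Gamma-I)(I-\Pi)$, and replace the optimal sign vector $s$ by the balanced vector $(s-\Pi s)/2$. This gives $K_n^*\ge V_1\ge V/(2\pi)$.

Also $K_n^*\ge N$. Indeed, if every $f_j$ is $C$ times the absolute value of the first coordinate, that coordinate can alternate between $\pm\alpha C/2$ forever. The two bounds together imply $K_n^*\ge(V+N)/8$. □

## 4. Comparison with the Existing Bound

Table 4.1 compares the best constant with $K$. For aperiodic chains, $K=2N^2\max_i\Gamma_{ii}-N$ by [6, Lemma 3]. The first three rows use the Metropolis chain of [6].

TABLE 4.1. *The constant in (1.3) and the best possible constant. Entries without $\Theta$ are exact up to a factor $1+o(1)$.*

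| Network | $K$ | Best constant |
|---|---|---|
| Two equal cliques joined by an edge | $N^3/4$ | $N^3/4$ |
| Ring, $N$ odd | $N^3/3$ | $N^3/\pi^2$ |
| Square torus, odd side | $\Theta(N^2\log N)$ | $2N^2/\pi^2$ |
| Symmetric chain with all self-loops and spectral gap bounded below, fixed $n\ge3$ | $\Theta(N^2)$ | $\Theta(N)$ |

For the dumbbell, let each clique have $M=N/2\ge3$ nodes. Every edge has transition probability at least $1/M$, and the bridge has exactly $1/M$. Let $b$ be $+1$ on one clique and $-1$ on the other. Then $\langle b,(I-P)b\rangle=4/M$, so

$$V_1\ge\frac{2\langle b,b\rangle^2}{\langle b,(I-P)b\rangle}-N=\frac{N^3}4-N.$$

To bound $K$, we use Thomson's principle. It identifies $\Gamma_{ii}-1/N$ with the least energy of a unit flow from $i$ to the uniform distribution, where the conductances are the $P_{jk}$. Sending $1/2$ across the bridge costs $N/8$.

Inside a clique, net supplies $s_j$ can be routed by the flow $(s_j-s_k)/M$, with energy at most $\sum_js_j^2$. This sum is at most $5/4$ in the clique of $i$ and $1/4$ in the other. Therefore

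$$\frac{N^3}4-N\le K_3^*\le K\le\frac{N^3}4+3N^2+N.$$

In particular, the factor $1/2$ in (1.3) cannot be replaced by any smaller absolute constant.

For the other rows, let $\lambda_2$ be the second largest eigenvalue of $P$. Lemma 1 gives $V\le N(1+\lambda_2)/(1-\lambda_2)$. On the ring and the torus, equality is attained by the lowest Fourier mode, viewed as a family of unit vectors in $\mathbb R^2$.

- On the ring, $V=N\cot^2(\pi/N)$, $D\le N$, and $K=N(N^2+2)/3$.
- On the torus, $\lambda_2=\cos^2(\pi/\sqrt N)$ and $D\le\sqrt N$.

In both cases $ND=o(V)$, so Theorem 2a gives the leading constant. The last row follows from Theorem 2b.

The unbounded level sets in Theorem 1 are essential. If the optimal set is non-empty and bounded, then Lemma 2 returns the iterates to a bounded set infinitely often. Lemma 5 and the argument of Theorem 2 then allow $K$ to be replaced by $3ND$. On the dumbbell, a closed walk visiting every node twice gives $D\le2N$. The error floor there is thus $O(\alpha C^2N^2)$ for bounded optimal sets, while it is $\Theta(\alpha C^2N^3)$ in general.

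## 5. Conclusions

In the generality in which it was proved, the recurrence time bound is asymptotically exact on dumbbell networks. On countable networks, finiteness of the second moment is exactly the condition under which such a bound exists. For symmetric chains, the cycle variance gives the best constant up to an additive term that depends only on the graph. With self-loops, it gives the right order in every fixed dimension $n\ge3$.

Our upper bounds concern the lower limit only. They rely on rare walks and give no useful estimate of the waiting time. We have not matched the lower bound for non-symmetric chains, and we do not know the correct dependence on $n$ in Theorem 2b.

## REFERENCES

[1] Y. A. BIYIKOGLU AND R. SRIKANT, *Non-ergodic Markovian mirror descent with unbounded noise*, arXiv:2610.34433, 2026.

[2] K. L. CHUNG, *Markov Chains with Stationary Transition Probabilities*, 2nd ed., Springer, 1967.

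[3] J. C. DUCHI, A. AGARWAL, M. JOHANSSON, AND M. I. JORDAN, *Ergodic mirror descent*, SIAM J. Optim., 22 (2012), pp. 1549–1578.

[4] M. EVEN, *Stochastic gradient descent under Markovian sampling schemes*, in Proceedings of ICML, 2023.

[5] J. HU, V. DOSHI, AND D. Y. EUN, *Efficiency ordering of stochastic gradient descent*, in Proceedings of NeurIPS, 2022.

[6] B. JOHANSSON, M. RABI, AND M. JOHANSSON, *A randomized incremental subgradient method for distributed optimization in networked systems*, SIAM J. Optim., 20 (2009), pp. 1157–1170.

[7] M. V. MENSHIKOV, A. MIJATOVIĆ, AND A. R. WADE, *Reflecting random walks in curvilinear wedges*, in In and Out of Equilibrium 3, Birkhäuser, 2021.

[8] A. NEDIĆ AND D. P. BERTSEKAS, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., 12 (2001), pp. 109–138.

[9] Y. NESTEROV, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

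[10] R. G. PINSKY, *Transience/recurrence for normally reflected Brownian motion in unbounded domains*, Ann. Probab., 37 (2009), pp. 676–686.

[11] S. S. RAM, A. NEDIĆ, AND V. V. VEERAVALLI, *Incremental stochastic subgradient algorithms for convex optimization*, SIAM J. Optim., 20 (2009), pp. 691–717.

[12] L. G. VALIANT AND G. J. BREBNER, *Universal schemes for parallel communication*, in Proceedings of ACM STOC, 1981.
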